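# Stretched-exponential eigenvector overlaps and entropy production in random systems conditioned on stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large random linear system whose damping lies below May's threshold is almost never stable. We determine how the rare stable ones behave. The drift is a real or complex elliptic Gaussian matrix of size $N$, with fixed reciprocity $|\tau|<1$ and fixed damping below the threshold, conditioned on stability. We prove that the entropy production rate is $\exp[(\kappa+o(1))\sqrt N]$, and we identify $\kappa>0$. The largest eigenvector overlap, the stationary variance, the squared peak amplification and the inverse squared distance to instability obey the same law. A normal matrix with the same spectrum dissipates only at a polynomial rate. For complex matrices we also find the profile of the transient growth, which lasts for a time proportional to $N$. The conditional probability of a rate at most $Ne^L$ is $\exp[-\Theta(N^2/L^2)]$, for $L$ between a large constant and $\sqrt{N/\log N}$. A lower bound $e^{c\sqrt N}$ on the rate extends to smooth non-Gaussian ensembles in which an additional stability margin is sufficiently improbable.

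---

Away from equilibrium, the eigenvalues of a relaxation matrix determine neither the size of the fluctuations nor the dissipation that sustains them. Non-orthogonal eigenvectors cause transient amplification and spectral sensitivity [1]. They are quantified by the Chalker–Mehlig overlap matrix, whose diagonal entries are of order $N$ in the bulk of the Ginibre spectrum [2–4]. Fyodorov, Gudowska-Nowak, Nowak and Tarnowski [5] expressed the entropy production rate through this matrix. They proposed that the overlaps strongly enhance dissipation, and that this mechanism is generic. The enhancement at fixed spectrum has since been proved for all Ornstein–Uhlenbeck processes with non-degenerate noise [6], and large random systems have been studied further [7,8]. When stability is secured by strong damping, however, the large overlaps mostly cancel. For Ginibre couplings and damping $\mu>1$, the rate found in [5] is $N/(\mu+\sqrt{\mu^2-1})$, which stays of order $N$ all the way to May's threshold $\mu=1$ [9].

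Systems that are selected or trained for stability need not respect this threshold. Strong transients have, for instance, been seen numerically in neural circuits optimized for stability [10]. The natural null model for such systems is a random matrix *conditioned* to be stable. Its eigenvalues are understood: a positive fraction of them condenses on the imaginary axis [11], and their limiting law has recently been computed [12–14]. For eigenvectors, conditioning one eigenvalue to be an outlier is known to give an overlap of order one [15]. To our knowledge, the effect of conditioning on stability has not been determined.

In this work we show that this conditioning makes the mechanism of [5] dominant. We first find the typical entropy production and the transient that accompanies it. We then determine how rare low dissipation is among stable systems, and finally we leave the Gaussian setting. All proofs are in the Supplemental Material.

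Consider $\dot x=Ax+\xi$ with unit white noise. The matrix $A$ is *stable* if all its eigenvalues $\lambda_k$ have negative real part. The stationary covariance and the entropy production rate are then [5,16]

$$
\Sigma=\int_0^\infty e^{tA}e^{tA^\dagger}dt,\qquad \Phi=2\,\mathrm{Tr}\,A\Sigma A^\dagger+\mathrm{Re}\,\mathrm{Tr}\,A. \tag{1}
$$

For complex $A$, this is half the rate of the associated real system of dimension $2N$. For normal $A$ it reduces to $\Phi_{\rm normal}=\sum_k(\mathrm{Im}\,\lambda_k)^2/|\mathrm{Re}\,\lambda_k|$.

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and put $R(z)=(z-A)^{-1}$. The diagonal overlaps are $O_{kk}=\|P_k\|_F^2$, where $P_k$ is the spectral projection of $\lambda_k$. The norm of the smallest complex perturbation that destroys stability is $d(A)=1/\sup_{\mathrm{Re}\,z\ge0}\|R(z)\|$.

Let $A=X-\mu$, where $X$ is a real ($\beta=1$) or complex ($\beta=2$) elliptic matrix with density proportional to

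$$
\exp\Big[-\frac{\beta N}{2(1-\tau^2)}\big(\mathrm{Tr}\,XX^\dagger-\tau\,\mathrm{Re}\,\mathrm{Tr}\,X^2\big)\Big]. \tag{2}
$$

We fix $|\tau|<1$ and $\mu<1+\tau$, and we denote by $\mathbb P$ the law of $A$ conditioned on stability. The eigenvalues condensed on the imaginary axis have a limiting line density $N\rho(y)$. The maximum of $\rho$ is

$$
\rho_0=\frac{r(1-\cos\theta)}{2\pi(1-\tau)},\qquad r=\frac{2}{\sqrt{1+\chi(\theta-\sin\theta\cos\theta)}},\qquad \chi=\frac{1+\tau}{\pi(1-\tau)}. \tag{3}
$$

Here $\theta=\pi$ if $\mu\le-(1+\tau)\sqrt{2/(1-\tau)}$. Otherwise $\theta\in(0,\pi)$ is the unique solution of

$$
\frac{2\mu}{1+\tau}=r\,[\cos\theta-\chi(\sin\theta-\theta\cos\theta)]. \tag{4}
$$

Our main result is the following.

**Theorem 1.** *Fix $\beta\in\{1,2\}$, $|\tau|<1$ and $\mu<1+\tau$. Let $Y$ be any of*

$$
\Phi,\qquad \max_kO_{kk},\qquad \mathrm{Tr}\,\Sigma,\qquad \sup_{t\ge0}\|e^{tA}\|^2,\qquad d(A)^{-2}.
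$$

*Then, in $\mathbb P$-probability,*

$$
\frac{\log Y}{\sqrt N}\longrightarrow\kappa=\gamma_\beta\,\rho_0\sqrt{1-\tau^2}>0. \tag{5}
$$

*Here $\gamma_2=\pi^{3/2}$, and $\gamma_1\in[\pi^{3/2},2^{5/4}\pi]$ is the absolute constant defined in (21). In contrast, $\Phi_{\rm normal}\le N^C$ with probability tending to one, for some constant $C$.*

The case $\mu=\tau=0$ describes a matrix drawn uniformly from the stable matrices on the sphere $\|A\|_F^2=N$. Equation (4) becomes $\tan\theta=\pi+\theta$, which gives $\kappa\approx1.188$ in the complex case. In this sense almost every large stable matrix lies at a stretched-exponentially small distance from an unstable one.

The scale $\sqrt N$ has a simple origin. For complex matrices, given the spectrum, Bourgade and Dubach [3] showed that

$$
O_{11}\overset{\rm law}{=}\prod_{j\ge2}\Big(1+\frac{\sigma^2|g_j|^2}{|\lambda_1-\lambda_j|^2}\Big),\qquad \sigma^2=\frac{1-\tau^2}{N}, \tag{6}
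$$

with independent standard complex Gaussians $g_j$. In the unconditioned ensemble only $O(1)$ eigenvalues lie within distance $\sigma$ of $\lambda_1$. In the condensate there are of order $\sqrt N$, and each multiplies the overlap by a constant factor. The proof shows that this amplification survives the cancellations between different modes in $\Phi$. For real matrices the factors are no longer independent, and we replace (6) by a stationary Markov chain.

The amplification builds up over an extensive time. Put $\mathrm{erfcx}(s)=e^{s^2}\mathrm{erfc}(s)$.

**Theorem 2.** *In the setting of Theorem 1, let $\beta=2$ and $t_*=\pi\rho_0N$. For each fixed $T>0$, in probability,*

$$
\frac{1}{\kappa\sqrt N}\log\max_{0\le t\le Tt_*}\|e^{tA}\|^2\longrightarrow F(T)=\min_{s\ge0}\Big[\frac{2sT}{\sqrt\pi}+\mathrm{erfcx}(s)\Big]. \tag{7}
$$

The profile does not depend on $\mu$ or $\tau$. It starts as $\sqrt{8T/\pi}$ and reaches its final value $1$ exactly at $T=1$.

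Next we ask how much further selection is needed to avoid this dissipation.

**Theorem 3.** *In the setting of Theorem 1, there are $c,C,L_0>0$ such that, for large $N$ and $L_0\le L\le\sqrt{N/\log N}$,*

$$
e^{-CN^2/L^2}\le\mathbb P(\Phi\le Ne^L)\le e^{-cN^2/L^2}. \tag{8}
$$

This constrains other ways of producing stable matrices. Among all laws on stable matrices, $\mathbb P$ has the least relative entropy with respect to (2). Any other such law $\mathbb Q$ exceeds this minimum by $D(\mathbb Q\|\mathbb P)$, and every event $E$ satisfies

$$
\mathbb Q(E)\log\frac1{\mathbb P(E)}\le D(\mathbb Q\|\mathbb P)+\log2. \tag{9}
$$

Suppose the excess is at most $\varepsilon N^2$, where $\varepsilon$ is small and at least a large multiple of $(\log N)/N$. By (8) and (9), the median of $\Phi$ under $\mathbb Q$ is at least $Ne^{c/\sqrt\varepsilon}$. Conversely, conditioning $\mathbb P$ on the event in (8) gives a law with excess at most $\varepsilon N^2$ and $\Phi\le Ne^{C/\sqrt\varepsilon}$.

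Finally, the enhancement does not require Gaussian couplings. Call a real or complex ensemble *regular* if its density is proportional to $e^{-NU(A)}$, where $U\in C^2$ and, for a fixed $K$,

$$
\|\nabla^2U\|\le K,\qquad U(A)-U(0)\ge K^{-1}\|A\|_F^2-KN. \tag{10}
$$

This allows non-zero means, variance profiles and correlations. We again write $\mathbb P$ for the law conditioned on stability.

**Theorem 4.** *Suppose that a regular ensemble satisfies, for a fixed $b>0$ and all large $N$,*

$$
\mathbb P\big(\max_k\mathrm{Re}\,\lambda_k<-N^{-1/2}\big)\le e^{-bN^{3/2}}. \tag{11}
$$

*Then $\mathbb P(\Phi\le e^{c\sqrt N})\le e^{-c\sqrt N}$ for large $N$, where $c=c(K,b)>0$.*

Condition (11) says that an extra margin $\delta=N^{-1/2}$ costs at least $b\delta N^2$ in log-probability. As an example, take real $A=A_0+X$, where $A_0$ is deterministic with $\|A_0\|_F^2=O(N)$ and $\mathrm{Tr}\,A_0\ge2bN$. Let the $\sqrt NX_{ij}$ be independent with density proportional to $e^{-x^2/2-w(x)}$, where $w'$ and $w''$ are bounded and continuous. Shifting a stable $A$ to $A-\delta$ multiplies the density by at most $e^{-2bN^{3/2}+O(N)}$, so (11) holds.

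In conclusion, below May's threshold the stability of a Gaussian system comes with eigenvector non-orthogonality that determines its dissipation, its transients and its fragility on the scale $e^{\sqrt N}$. Reducing the dissipation to an extensive level requires a further amount of information proportional to the number of couplings. We leave open a closed form for $\gamma_1$, the real analogue of Theorem 2, and the validity of (11) for general independent entries at every damping below the threshold.

## Supplemental Material

Constants $c,C>0$ depend only on the fixed parameters and may change from line to line. The size $N$ is always large.

### Schur coordinates and a priori bounds

We use the following standard facts [17]. Almost every matrix is orthogonally ($\beta=1$) or unitarily ($\beta=2$) similar to a block upper triangular one. The order of the blocks can be any prescribed function of the spectrum. The blocks are $1\times1$, except that for $\beta=1$ a pair $x\pm iy$ has the block

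$$
\begin{pmatrix}x&b_+\\-b_-&x\end{pmatrix},\qquad b_\pm>0,\quad b_+b_-=y^2,\quad \eta=b_+-b_->0.
$$

Lebesgue measure factorizes into Haar measure, Lebesgue measure on the entries above the blocks, and a multiple of

$$
\prod_{j<k}|\lambda_j-\lambda_k|^\beta\,d\lambda\prod_{\rm pairs}\frac{\eta\,d\eta}{\sqrt{\eta^2+4y^2}}. \tag{12}
$$

Hence under (2), given the spectrum, the Schur form of $A/\sigma$ is a *Gaussian Schur matrix*. By this we mean that the entries above the blocks are independent standard Gaussians, and the blocks $D_\lambda$ are independent, with $\eta$ of density proportional to $\eta(\eta^2+4y^2)^{-1/2}e^{-\eta^2/2}$. By comparison of likelihood ratios, $\eta$ lies stochastically between a half-normal and a Rayleigh variable. In particular $\mathbb E\eta^2\le2$.

Conditioning on stability changes only the law of the spectrum. Its density on unordered configurations in the left half-plane is proportional to

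$$
2^{\#\rm pairs}\prod_{j<k}|\lambda_j-\lambda_k|^\beta\prod_j e^{-\beta NQ(\lambda_j)/2}\varpi(\lambda_j),\qquad Q(x+iy)=\frac{(x+\mu)^2}{1+\tau}+\frac{y^2}{1-\tau}. \tag{13}
$$

Here $\varpi=1$ for $\beta=2$, and $\varpi=\mathrm{erfcx}(\sqrt2|y|/\sigma)^{1/2}$ for $\beta=1$. The normalization does not depend on the number of pairs.

Every regular ensemble, including (2), satisfies

$$
\mathbb P(\|A\|_F^2>CN)\le e^{-N^2}. \tag{14}
$$

Indeed, (10) implies $\|\nabla U(A)\|_F\le C(\sqrt N+\|A\|_F)$. The set $\|A+1\|<1$ consists of stable matrices, has volume at least $(c/N)^{\beta N^2/2}$, and on it $U-U(0)\le CN$. Comparing this with the Gaussian tail integral supplied by (10) gives (14).

For stable $A$ and $\mathrm{Re}\,z>0$ we have $zR(z)=1+\int_0^\infty e^{-zt}Ae^{tA}dt$. The Cauchy–Schwarz inequality and (1) give

$$
\|R(z)\|_F^2\le\frac{2}{|z|^2}\Big(N+\frac{\Phi+|\mathrm{Tr}\,A|}{4\,\mathrm{Re}\,z}\Big). \tag{15}
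$$

### The limiting spectrum

The constrained equilibrium problem is the subject of [11–14], and we claim no novelty for its solution. We verify the properties that we need.

**Lemma 1.** *There is a probability measure $\nu$, symmetric under conjugation and with compact support $S\subset\{\mathrm{Re}\,z\le0\}$, with the following properties.*

*(i) It is the sum of a bounded area density and a line density $\rho(y)$ on the imaginary axis. Moreover $\rho\le\rho_0$, and $\rho(y)\to\rho_0>0$ as $y\to0$.*

*(ii) The potential $u(z)=2\int\log|z-z'|\,\nu(dz')$ is Lipschitz. For a constant $c_0$, the function $V=Q-u-c_0$ vanishes on $S$ and is non-negative on $\{\mathrm{Re}\,z\le0\}$.*

*Proof.* For real $w$ put

$$
w_0=\frac{2\mu}{1+\tau},\qquad x(w)=\min\Big\{\frac{1+\tau}{2}w-\mu,\,0\Big\},\qquad v(w)=\frac{w-\mu-x(w)}{1-\tau}=\frac w2+\frac{\pi\chi}2(w-w_0)_+ .
$$

The function $v$ is Lipschitz and strictly increasing. By the one-interval theory for convex fields [18, Ch. IV], the equilibrium density $f$ on $\mathbb R$ for the potential with derivative $2v$ is Hölder continuous and positive exactly on an interval $(a_-,a_+)$. Its Stieltjes transform $g(w)=\int f(s)(w-s)^{-1}ds$ has boundary values $v\mp i\pi f$ there. With $w=m+r\cos\phi$ parametrizing the interval, the endpoints satisfy

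$$
\int_0^\pi v\,d\phi=0,\qquad \int_0^\pi v\,r\cos\phi\,d\phi=\pi.
$$

We have $w_0<a_+$, since otherwise $f$ is the standard semicircle and $a_+=2>w_0$. Setting $\max(w_0,a_-)=m+r\cos\theta$ turns the endpoint conditions into the formula for $r$ in (3) and, if $w_0>a_-$, into (4). Differentiation shows that the right side of (4) is strictly decreasing in $\theta$.

Let $y(w)=\pi(1-\tau)f(w)$. Define $\nu$ as the image of $dw\,dy/[2\pi(1-\tau)]$, restricted to $|y|<y(w)$, under $(w,y)\mapsto x(w)+iy$. Then

$$
2\pi(1-\tau)\rho(y)=\big|\{w>w_0:\ y(w)>|y|\}\big|,
$$

and (i) follows.

The function $Z(w)=w-\mu-(1-\tau)g(w)$ has boundary values $x(w)\pm iy(w)$ on the cut $[a_-,a_+]$. By the argument principle, $Z(w)=z$ has exactly one solution $w_z$ off the cut if $z\notin S$, and none if $z$ is interior to $S$. In the latter case define the real number $w_z$ by $x(w_z)=\mathrm{Re}\,z$.

In both cases $\log[(Z(w)-z)/(w-w_z)]$ has an analytic branch off the cut that equals $(w_z-\mu-z)/w+O(w^{-2})$ at infinity. Its value below the cut minus its value above is $i\int_{-y(w)}^{y(w)}(z-x(w)-iy)^{-1}dy$, by continuity from the two endpoints. Cauchy's theorem gives

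$$
(1-\tau)\,\partial_zu=w_z-\mu-z .
$$

Thus $\nabla u$ is bounded, and $\nabla(Q-u)=0$ in the interior of $S$.

Outside $S$ we obtain $\partial_y(Q-u)=2\,\mathrm{Im}\,w_z/(1-\tau)$. This has the sign of $y$, because $\mathrm{Im}\,Z(w)$ has the sign of $\mathrm{Im}\,w$. As $z$ approaches the segment $S\cap i\mathbb R$ from the right, $w_z$ approaches the cut. Otherwise the open mapping theorem would give an open set of values taken twice by $Z$. Hence $Q-u$ is constant on this segment, and therefore on $S$.

Finally, on the real axis to the left of $S$ we have $w_z<a_-$ and

$$
\tfrac{1+\tau}2\,\partial_x(Q-u)=w_z-2g(w_z)\le a_--2v(a_-)\le0 .
$$

These monotonicity properties prove (ii). ∎

### Rigidity of the eigenvalues

We need to count eigenvalues on the scale $\sigma$. The argument resamples one factor of the characteristic polynomial. It is related to the Lagrange polynomial and maximum principle methods for Coulomb gases [19].

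**Lemma 2.** *There are constants $B,C$ such that, with probability tending to one, the spectrum is* good *in the following sense. All eigenvalues satisfy $|\lambda_j|\le C$ and $\mathrm{Re}\,\lambda_j\le-N^{-B}$, and they are $N^{-B}$-separated. Moreover, every $f\in C^2$ supported in a disc of radius $\ell\ge1/N$ satisfies*

$$
\Big|\sum_jf(\lambda_j)-N\!\int f\,d\nu\Big|\le C\ell^2\|\Delta f\|_\infty\log N. \tag{16}
$$

*In particular, for all $z$ and $\ell>0$,*

$$
\#\{j:|\lambda_j-z|\le\ell\}\le C(N\ell+\log N). \tag{17}
$$

*Proof.* Factor the characteristic polynomial as $p=q\tilde p$. Here $q$ is monic, linear if $\beta=2$ and real quadratic if $\beta=1$. Put $\tilde h=\log|\tilde p|^2-Nu$ and $\tilde M=\sup\tilde h$. At fixed $\tilde p$, (13) weights the stable $q$ by

$$
\prod_{q(\alpha)=0}\varpi(\alpha)\exp\tfrac\beta2\big[\tilde h(\alpha)-\tilde M-NV(\alpha)\big]\,dq, \tag{18}
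$$

where $dq$ is Lebesgue measure on the coefficients. For $\beta=1$ this covers both two real roots and a conjugate pair. Let $\pi_{\tilde p}$ be the normalization of (18). There are at most $N^2$ factorizations of $p$. By Fubini's theorem, the probability that some factorization has a given property is therefore at most $N^2$ times the supremum over $\tilde p$ of its $\pi_{\tilde p}$-probability.

By the maximum principle, $\tilde M$ is attained at some $z_*\in S$. Since $u$ is Lipschitz, $|\tilde p|\le C|\tilde p(z_*)|$ within distance $1/N$ of $z_*$. Cauchy's estimate then gives $|\tilde p|\ge|\tilde p(z_*)|/2$ within distance $c/N$, where also $NV\le C$. So (18) has mass at least $N^{-C}$.

Now use $V\ge0$ and the quadratic growth of $V$. For large $B$, with probability $1-O(1/N)$, every root $\alpha$ of every factor $q$ is bounded, lies at distance at least $N^{-B}$ from the imaginary axis and from the other eigenvalues, and satisfies $\tilde h(\alpha)\ge\tilde M-B\log N$.

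Suppose first that every eigenvalue is a root of some $q$. Let $h=\log|p|^2-Nu$ and $M=\sup h$. Then $h(\infty)=0$, and $0\le M\le\tilde M+C$ because $M$ is attained on $S$. On the circles of radius $N^{-B-1}$ about the eigenvalues we thus have $h\ge M-C\log N$. Outside these circles $h$ is superharmonic, including at infinity, so the same bound holds there. Evaluating at infinity gives $M\le C\log N$.

Therefore $|h|\le C\log N$ outside the small discs. Inside the disc about $\lambda_j$ we have $|h|\le C\log N+2\big|\log|z-\lambda_j|\big|$. Since $\Delta h=4\pi(\sum_j\delta_{\lambda_j}-N\nu)$, Green's formula gives (16). A smooth cutoff and Lemma 1(i) give (17).

The remaining case is $\beta=1$ with exactly one real eigenvalue $\lambda_*$. Given the others, its density is proportional to $e^{-NQ(x)/2}\prod_{j\ne *}|x-\lambda_j|$. The logarithmic derivative is $O(N^{B+1})$ on $[-N^{-B-1},0]$ and is at least $N$ for $x\le-C$. Hence $-C-1\le\lambda_*\le-N^{-B-2}$ with probability $1-O(1/N)$. Apply the minimum principle to $h+u-\log|z-\lambda_*|^2$ outside the discs about the other eigenvalues. This gives the same bounds on $h$, and it remains to increase $B$ by two. ∎

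### The resolvent of a Gaussian Schur matrix

For a Gaussian Schur matrix $T$ with fixed spectrum, and $\zeta$ outside that spectrum, set

$$
W_T(\zeta)=\log\big(1+\|(\zeta-T)^{-1}\|_F^2\big).
$$

Let $e_\zeta$ be a unit left eigenvector of the random block $D_\zeta$ for the eigenvalue $\zeta$. Let $G$ be a standard Gaussian matrix of the appropriate size, and take $D_\zeta$, $G$, $D_\lambda$ independent. Define

$$
\psi(\zeta,\lambda)=\mathbb E\log\big(1+\|e_\zeta G(\zeta-D_\lambda)^{-1}\|^2\big).
$$

For a $2\times2$ block, $e^{W_{D_\lambda}}=1+a+a'+\eta^2aa'$, where $a=|\zeta-\lambda|^{-2}$ and $a'=|\zeta-\bar\lambda|^{-2}$. Consequently, for blocks of either size,

$$
0\le\psi(\zeta,\lambda)\le\log\mathbb Ee^{W_{D_\lambda}}\le\sum_{\lambda'\in\,\mathrm{spec}\,D_\lambda}\log\Big(1+\frac{\sqrt2}{|\zeta-\lambda'|^2}\Big). \tag{19}
$$

Also $|W_{D_\lambda}-\log[(1+a)(1+a')]|\le|\log\eta^2|$, so each centered moment of $W_{D_\lambda}$ is bounded uniformly.

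**Lemma 3.** *The following hold uniformly in the size, the spectrum and $\zeta$.*

*(i) If $T=\begin{pmatrix}T_1&G\\0&T_2\end{pmatrix}$, then $\mathbb Ee^{W_T}=\mathbb Ee^{W_{T_1}}\mathbb Ee^{W_{T_2}}$, and $\|W_T-W_{T_1}-W_{T_2}\|_{L^p}\le C_p$ for every $p<\infty$.*

*(ii) With the sum taken over the blocks of $T$,*

$$
\mathbb EW_T(\zeta)=\sum_a\psi(\zeta,\lambda_a)+O(1). \tag{20}
$$

*Proof.* Let $Y$ be a positive constant plus a non-negative quadratic form in centered Gaussians. Then $Y/\mathbb EY$ is a convex combination of $1$ and squares of standard real Gaussians. Concavity of the logarithm and $\log x\le x$ give $\|\log(Y/\mathbb EY)\|_{L^p}\le C_p$. Given $T_1$ and $T_2$, the variable $e^{W_T}$ has this form, with mean $e^{W_{T_1}+W_{T_2}}$. This proves (i).

For (ii), enlarge $T$ to a Gaussian Schur matrix by placing a block $D_\zeta$ first. Its left $\zeta$-eigenvector is $v=(e_\zeta,\,e_\zeta G(\zeta-T)^{-1})$. The same Gaussian estimate gives $\mathbb E\log\|v\|^2=\mathbb EW_T+O(1)$. The successive truncations of $v$ obey

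$$
v^{(a)}=\big(v^{(a-1)},\ v^{(a-1)}G_a(\zeta-D_{\lambda_a})^{-1}\big),
$$

where $G_a$ consists of the Gaussian entries above block $a$.

If $\beta=2$ or $\zeta$ is real, rotation invariance shows that the $a$th increment of $\log\|v^{(a)}\|^2$ has mean $\psi(\zeta,\lambda_a)$.

Otherwise put $\iota(v)=|vv^{\mathsf T}|/\|v\|^2$. This number determines a unit vector up to a phase and a real orthogonal map. Given the past, the joint law of the next increment and of $\iota(v^{(a)})$ therefore depends only on $\iota(v^{(a-1)})$.

We claim that each step preserves the law of $\iota(e_\zeta)$. One step from $e_\zeta$ produces the left $\zeta$-eigenvector of the Gaussian Schur matrix with two blocks in the order $(\zeta,\lambda_a)$. That matrix is a Schur form of a real Ginibre matrix of size three or four, conditioned on its spectrum. In the other order the eigenvector is $(0,e_\zeta)$. Since $\iota$ is orthogonally invariant, the claim follows for almost every $(\zeta,\lambda_a)$, and then for all admissible values by continuity. So the mean increment is again $\psi(\zeta,\lambda_a)$, which proves (20). ∎

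We can now define the constants of Theorem 1:

$$
\Gamma_\beta(\zeta)=\frac\beta2\int_{\mathbb R}\psi(\zeta,iy)\,dy,\qquad \gamma_\beta=\sup_{y\in\mathbb R}\Gamma_\beta(iy). \tag{21}
$$

By (19), $\Gamma_\beta$ is continuous and at most $2^{5/4}\pi$. For $\beta=2$ and $s=|\mathrm{Re}\,\zeta|$,

$$
\Gamma_2(\zeta)=2\pi\,\mathbb E\big(\sqrt{s^2+|g|^2}-s\big)=\pi^{3/2}\mathrm{erfcx}(s).
$$

For $\beta=1$, let $\mathrm{Im}\,\zeta\to\infty$ with $\zeta-\lambda$ bounded and bounded away from zero. Then $\iota(e_\zeta)\to0$, and the spectral projections of $D_\lambda$ become orthogonal. Hence $\psi$ tends locally uniformly to its complex counterpart. By (19), $\Gamma_1-\Gamma_2\to0$, so $\gamma_1\ge\pi^{3/2}$.

Each $W_T$ is subharmonic off the spectrum. Apply (20) to $n$ blocks with the same eigenvalues, divide by $n$, and let $n\to\infty$. This shows that $\psi(\cdot,\lambda)$ is subharmonic off $\mathrm{spec}\,D_\lambda$. Thus $\Gamma_\beta$ is bounded and subharmonic on either side of the imaginary axis. The maximum principle and continuity give

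$$
\gamma_\beta=\sup_{\zeta\in\mathbb C}\Gamma_\beta(\zeta)=\sup_{\mathrm{Re}\,\zeta>0}\Gamma_\beta(\zeta). \tag{22}
$$

**Lemma 4.** *Condition on a good spectrum, and put $W(z)=\log(1+\sigma^2\|R(z)\|_F^2)$. Uniformly over $z$ at distance at least $N^{-B-2}$ from the spectrum,*

$$
\|W(z)-\mathbb EW(z)\|_{L^p}\le C_pN^{2/5},\qquad \mathbb EW(z)\le N\sigma\big[\rho_0\Gamma_\beta(z/\sigma)+o(1)\big]. \tag{23}
$$

*The second relation is an equality when $z=\sigma\zeta$, with $\zeta$ fixed and $\mathrm{Re}\,\zeta>0$.*

*Proof.* By (17), at most $CN^{3/5}$ blocks have an eigenvalue within $N^{-2/5}$ of $z$. Put these first, in $O(N^{2/5})$ groups of at most $N^{1/5}$ blocks. By Lemma 3(i), $W$ equals the sum of the contributions of these groups and of the remaining far part, with an $L^p$ error $O(N^{2/5})$.

The group contributions are independent. Each has centered $L^p$ norm $O(N^{1/5})$, again by Lemma 3(i). The Marcinkiewicz–Zygmund inequality bounds their centered sum by $O(N^{2/5})$. For the far part, (17), (19) and Lemma 3(i) give $\mathbb Ee^{W_{\rm far}}\le e^{CN^{2/5}}$. Since $W_{\rm far}\ge0$, its $L^p$ norm is also $O(N^{2/5})$.

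For the mean we use (20). By (17) and (19), blocks at distance less than $\varepsilon\sigma$ or more than $\sigma/\varepsilon$ from $z$ contribute at most $CN\sigma\varepsilon\log(1/\varepsilon)+C\log^2N$.

For the other blocks, take any sequence $z=\sigma\zeta_N$ and consider the measures $(N\sigma)^{-1}\sum_j\delta_{\lambda_j/\sigma-\zeta_N}$. By (16) and Lemma 1, they tend vaguely to zero if $|\mathrm{Re}\,\zeta_N|\to\infty$. If $\mathrm{Re}\,\zeta_N\to s$, every subsequential limit is at most $\rho_0$ times length on the line $-s+i\mathbb R$. Equality holds when $\zeta_N$ is fixed. In particular, real eigenvalues contribute negligibly.

Along a further subsequence, $\mathrm{Im}\,\zeta_N$ converges or tends to $\pm\infty$. In either case $\psi$ converges uniformly on the non-real blocks retained, by continuity or by the limit noted above. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

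### Entropy production and transient growth

*Proof of Theorem 1.* Condition on a good spectrum. The bound on $\Phi_{\rm normal}$ is immediate. Put $\Omega=\max_kO_{kk}$. The expansions $e^{tA}=\sum_ke^{t\lambda_k}P_k$ and $R(z)=\sum_kP_k/(z-\lambda_k)$ show that every $Y$ is at most $N^C\Omega$.

With $z_k=\lambda_k+N^{-B-2}$ we have

$$
P_k=(z_k-\lambda_k)R(z_k)-\sum_{j\ne k}\frac{z_k-\lambda_k}{z_k-\lambda_j}P_j .
$$

By separation, the sum has Frobenius norm at most $2\sqrt\Omega/N$. Hence $\Omega\le\max_k\|R(z_k)\|_F^2$. Equations (22) and (23), with $p>10$ and a union bound over $k$, give $\log\Omega\le(\kappa+o(1))\sqrt N$ in probability.

For the lower bound, use (22) to choose a fixed $\zeta$ with $\mathrm{Re}\,\zeta>0$ and $\Gamma_\beta(\zeta)$ close to $\gamma_\beta$. At $z=\sigma\zeta$, Lemma 4 gives $\|R(z)\|_F^2\ge e^{(\kappa-\varepsilon)\sqrt N}$ with probability tending to one. Equation (15) transfers this bound to $\Phi$. For three of the other quantities use

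$$
\|R(z)\|_F^2\le\frac{\mathrm{Tr}\,\Sigma}{2\,\mathrm{Re}\,z},\qquad \|R(z)\|\le\frac{\sup_t\|e^{tA}\|}{\mathrm{Re}\,z},\qquad \|R(z)\|\le\frac1{d(A)}.
$$

For the last one use $\Omega\ge N^{-C}\Phi$. ∎

*Proof of Theorem 2.* For fixed $s>0$, Plancherel's identity gives

$$
\mathcal L(s):=\int_0^\infty e^{-2\sigma st}\|e^{tA}\|_F^2\,dt=\frac1{2\pi}\int_{\mathbb R}\|R(\sigma s+i\omega)\|_F^2\,d\omega .
$$

By (14), the range $|\omega|>N$ contributes $O(1)$. On the remaining segment, the subharmonic function $W$ is bounded by its averages over discs of radius $1/N$. The union of these discs has bounded area. By Hölder's inequality, Markov's inequality and (23), all the disc averages of $|W-\mathbb EW|$ are at most $N^{2/5+3/p}$ with probability tending to one. Taking $p>30$ bounds $\mathcal L(s)$ from above.

For the lower bound use $\mathcal L(s)\ge2\sigma\varepsilon\|R(\sigma(s+\varepsilon))\|_F^2$ and Lemma 4. Together these give, in probability,

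$$
\frac{\log\mathcal L(s)}{\kappa\sqrt N}\longrightarrow\mathrm{erfcx}(s). \tag{24}
$$

We have $2\sigma sTt_*=\kappa\sqrt N\cdot2sT/\sqrt\pi$. Also $\|e^{tA}\|^2\le CN\int_t^{t+1/N}\|e^{t'A}\|_F^2dt'$, by (14). The upper bound in (7) now follows from (24).

For $0<T<1$, the minimizer $s>0$ in (7) satisfies $\mathrm{erfcx}'(s)=-2T/\sqrt\pi$. The part of $\mathcal L(s)$ coming from $|t/t_*-T|>\varepsilon$ is at most

$$
\mathcal L(s-h)\,e^{-2\sigma h(T+\varepsilon)t_*}+\mathcal L(s+h)\,e^{2\sigma h(T-\varepsilon)t_*}.
$$

For small fixed $h>0$, (24) makes this negligible compared with $\mathcal L(s)$. So some $t\le(T+\varepsilon)t_*$ has $\log\|e^{tA}\|^2\ge\kappa\sqrt N[F(T)-O(\varepsilon)]$. Continuity of $F$ and monotonicity of the running maximum give the lower bound for every $T>0$. ∎

### Clusters of nearly marginal modes

Theorems 3 and 4 rest on a version of the eigenvector recursion that uses $k$ probe vectors at once. A *wall square* is a square of the form $[-\ell,0]\times[y,y+\ell]$.

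**Lemma 5.** *For a regular ensemble there is $C_1$ with the following property. Let $N^{-1/2}\le\ell\le1$ and $k=\lceil C_1N\ell^2\rceil$. Suppose the spectrum contains $J$ disjoint groups of $m$ blocks, and that the blocks of each group have an eigenvalue in a common wall square of side $\ell$. Then, given the spectrum, with probability at least $1-e^{-kmJ/4}$,*

$$
\sup_{\mathrm{Re}\,z=\ell}\Big(1+\frac2N\|R(z)\|_F^2\Big)\ge2^{m/(2k)}. \tag{25}
$$

*Proof.* Make each group consecutive in the Schur order, and condition also on the Schur vectors and the diagonal blocks. Let $T_i$ be the submatrix of group $i$. Choose $z_i$ with real part $\ell$, within $3\ell$ of every point of its square. Place above $T_i$ an independent Gaussian probe $B_i$ with $k$ rows and entries of variance $1/N$.

By (10) and (12), the joint density $\varphi$ of the probes and of the entries above the blocks is such that $\log\varphi(x)+CN|x|^2$ is convex. Conditional densities inherit this property. So do marginals, because integrals of log-convex functions are log-convex. Integrating a supporting-plane inequality shows that such a density on $\mathbb R^n$ is at most $(CN)^{n/2}$. It therefore gives mass at most $(C\varepsilon)^{n/2}$ to the ball $|x|^2\le\varepsilon n/N$.

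In group $i$, run the recursion of Lemma 3 at $z_i$ from $v^{(0)}=1_k$, with the probe rows included in $G_a$. It ends at $(1_k,B_i(z_i-T_i)^{-1})$. Step $a$ multiplies $\det vv^\dagger$ by at least

$$
1+\frac{\|\hat vG_ae\|^2}{9\ell^2},\qquad \hat v=(vv^\dagger)^{-1/2}v,\quad v=v^{(a-1)}.
$$

Here $e$ is a unit right eigenvector of block $a$ for its eigenvalue in the square.

Given the past, $\|\hat vG_ae\|^2$ is a quadratic form in the real coordinates of $G_a$. It has norm at most $1$, rank at most $2k$ and trace $\beta k$. So at least $2k/3$ of its eigenvalues are at least $1/4$. By the small-ball bound it exceeds $ck/N$, except with conditional probability $e^{-k}$. For large $C_1$, the step then at least doubles the determinant.

Given $A$, Markov's inequality shows that, with probability at least $2^{-J}$, all the probes satisfy $\|B_i(z_i-T_i)^{-1}\|_F^2\le2k\|R(z_i)\|_F^2/N$. By the arithmetic–geometric mean inequality, the final determinants are then at most $(1+2\|R(z_i)\|_F^2/N)^k$. If (25) fails, at least $m/2$ steps in every group have failed to double the determinant. The probability that (25) fails is thus at most $2^J(2^me^{-km/2})^J$. This is at most $e^{-kmJ/4}$ once $C_1\ge6$. ∎

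### The probability of low dissipation

*Proof of the upper bound in Theorem 3.* We first show that, for $N^{-1/2}\le\ell\le1$,

$$
\mathbb P\big(\text{fewer than }cN\text{ eigenvalues lie in }[-\ell,0]\times[-1,1]\big)\le e^{-cN^2\ell}. \tag{26}
$$

This is the usual Coulomb energy argument [20]. Let $\mathcal E(\nu)=-\iint\log|z-z'|\,d\nu\,d\nu$ and $I=\mathcal E(\nu)+\int Q\,d\nu$. Let $\nu_N$ be the empirical measure smeared over circles of radius $1/N$. Superharmonicity of the kernel and Lemma 1(ii) give

$$
-\sum_{j\ne k}\log|\lambda_j-\lambda_k|+N\sum_jQ(\lambda_j)\ge N^2\big[I+\mathcal E(\nu_N-\nu)\big]-CN\log N .
$$

The total mass of (13) is at least $e^{-\beta N^2I/2-CN\log N}$. To see this, apply Jensen's inequality with independent trial points drawn from $\nu$, smoothed over discs of radius $1/N$ and shifted left by $1/N$. For $\beta=1$ use $\lfloor N/2\rfloor$ such points with their conjugates, and one uniform point of $[-1,0]$ if $N$ is odd.

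By (14) we may restrict to $|\lambda_j|\le C\sqrt N$, a region of volume $e^{O(N\log N)}$. Thus

$$
\mathbb P\big(\mathcal E(\nu_N-\nu)\ge\varepsilon\big)\le e^{-N^2\varepsilon/2+CN\log N}+e^{-N^2}.
$$

Take a cutoff $0\le f\le1$ supported in $[-\ell/2,\ell/2]\times[-1/2,1/2]$ and equal to one on $\{0\}\times[-1/4,1/4]$, with $\|\nabla f\|_2^2\le C/\ell$. On the event in (26), $\int f\,d(\nu-\nu_N)\ge c$. The inequality $2\pi|\int f\,d(\nu-\nu_N)|^2\le\|\nabla f\|_2^2\,\mathcal E(\nu_N-\nu)$ then forces $\mathcal E(\nu_N-\nu)\ge c\ell$. This proves (26), and with it (11) for the elliptic ensemble.

Outside the event in (26), cover the rectangle by $O(1/\ell)$ wall squares. Within the squares, form disjoint groups of $m=\lfloor c'N\ell\rfloor$ blocks. For small $c'$, at most half of the available blocks are left over. Hence $mJ\ge cN$ and $m/(2k)\ge c_1/\ell$, with $c_1$ independent of $\ell$. By Lemma 5, (25) fails with probability at most $e^{-cN^2\ell^2}$.

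On the other hand, suppose $\Phi\le Ne^L$ and $\|A\|_F^2\le CN$. Then (15) bounds the left side of (25) by $Ce^L\ell^{-3}$. For $\ell=c_1/(3L)$ and large $L_0$, this is less than $2^{c_1/\ell}=8^L$, so (25) fails. The upper bound follows. ∎

*Proof of the lower bound in Theorem 3.* Fix a good spectrum and $(\log N)/N\le\delta\le1$. We weaken the couplings between nearly resonant modes.

Order the blocks with $\mathrm{Re}\,\lambda\ge-\sqrt\delta$ by $|\mathrm{Im}\,\lambda|$, and cut them into consecutive groups of $n=\lceil N\delta\rceil$, the last possibly shorter. Each remaining block forms its own group. Define a law $\mathbb Q$ for the Schur form of $A$ by two changes:

- Multiply the variance of the entries between blocks $i<j$ of the same group by $((j-i)/n)^3$.
- Condition each $2\times2$ block of $A$ on $b_+-b_-\le1/N$.

The relative entropy of this change is at most

$$
CN\sum_{j\le n}\log(n/j)+CN\log N\le CN^2\delta.
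$$

Let $z=\delta+i\omega$. For a group $\mathcal G$, let $f_{\mathcal G}=\sigma^2\sum_{D\in\mathcal G}\mathbb E_{\mathbb Q}\|(z-D)^{-1}\|_F^2$. Each block $D$ contributes at most $3/[N\,\mathrm{dist}(z,\mathrm{spec}\,D)^2]$.

Expand the resolvent over increasing sequences of blocks. Different sequences are orthogonal in $L^2(\mathbb Q)$. If a sequence visits $m\ge2$ blocks of one group, its gaps there sum to at most $n$. The product of the corresponding variance factors is therefore at most $(m-1)^{-3(m-1)}\le8^m/(m!)^3$. It follows that

$$
1+\sigma^2\mathbb E_{\mathbb Q}\|R(z)\|_F^2\le\prod_{\mathcal G}\sum_{m\ge0}\frac{(8f_{\mathcal G})^m}{(m!)^4}\le\exp\Big[C\sum_{\mathcal G}\min\big(f_{\mathcal G},f_{\mathcal G}^{1/4}\big)\Big]. \tag{27}
$$

By (17), the blocks with $\mathrm{Re}\,\lambda<-\sqrt\delta$ contribute $O(\delta^{-1/2})$ to the last sum.

For the other groups, note that a rectangle of width $\sqrt\delta$ and height $d\ge\delta^{3/4}$ contains at most $CNd$ eigenvalues. For $d\le\sqrt\delta$, cover it by discs of radius $d$. The total error in (16) is then $O(\sqrt\delta\,d^{-1}\log N)=O(Nd)$. Larger $d$ follow by addition.

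Enumerate these groups by the distance $d_j$ from $|\omega|$ to their values of $|\mathrm{Im}\,\lambda|$. The count gives $d_j\ge cj\delta$ for $j\ge C\delta^{-1/4}$. Always $f_j\le C\delta/\max(d_j,\delta)^2$. Their contribution is thus at most

$$
C\delta^{-1/4}\cdot\delta^{-1/4}+C\sum_{j\ge1}\min\big\{(\delta j^2)^{-1},(\delta j^2)^{-1/4}\big\}\le C\delta^{-1/2}.
$$

For large $|\omega|$, the sum in (27) is also $O(\omega^{-2})$. Integrating over $\omega$ gives $\mathbb E_{\mathbb Q}\mathrm{Tr}\,\Sigma(A-\delta)\le Ne^{C/\sqrt\delta}$. Moreover $\mathbb E_{\mathbb Q}\|A\|\le C$, by Jensen's inequality, since adding independent centered Gaussians completes the part above the blocks to a Ginibre matrix. So $\Phi(A-\delta)\le Ne^{C/\sqrt\delta}$ with $\mathbb Q$-probability at least $1/2$.

By (9) and Lemma 2, this event, together with goodness of the spectrum, has $\mathbb P$-probability at least $e^{-CN^2\delta}$. The shift $A\mapsto A-\delta$ preserves stability and Lebesgue measure. On good spectra it changes the density (2) by a factor at least $e^{-CN^2\delta}$. Taking $\delta=(C/L)^2$ completes the proof. ∎

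### Non-Gaussian ensembles

*Proof of Theorem 4.* Put $\delta=N^{-1/2}$, and tile the strip $-2\delta\le\mathrm{Re}\,z\le0$ by wall squares of side $2\delta$. Let $E$ be the set of stable matrices with $\|A\|_F^2\le CN$ for which every square contains at most $\varepsilon N\delta$ eigenvalues. We show that matrices in $E$ can be given the margin $\delta$ at a small cost in probability, so that (11) makes $E$ rare.

Order the Schur blocks by real part. Replace each real part $x\in[-2\delta,0]$ by $x/2-\delta$, and keep all other Schur coordinates fixed. This preserves the order, so it defines an injective map $A\mapsto A'$ from $E$ into the event in (11).

Let $\lambda_j$ lie in the strip and let $\lambda_k$ be any other eigenvalue. Put $a=|\mathrm{Re}(\lambda_j-\lambda_k)|$, $y=\mathrm{Im}(\lambda_j-\lambda_k)$ and $s=|\mathrm{Re}\,\lambda_k|+2\delta$. The new horizontal distance is at least $\max(a/2,a-\delta)$. Hence

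$$
\log\frac{|\lambda_j-\lambda_k|^2}{|\lambda_j'-\lambda_k'|^2}\le\frac{8a\min(a,\delta)}{a^2+y^2}\le\frac{72\,\delta s}{s^2+y^2}.
$$

For the last inequality, use $a\le s\le6\delta$ when $|\mathrm{Re}\,\lambda_k|\le4\delta$, and $s/3\le a\le s$ otherwise. On $E$, summing over $j$ square by square gives at most $C\varepsilon N\delta$. Summing over $k$ and using (12), we find that the Jacobian of the map is at least $2^{-N}e^{-C\varepsilon N^2\delta}$.

The strip contains at most $C\varepsilon^{2/3}N$ eigenvalues. To see this, use the square counts for $|\mathrm{Im}\,\lambda|\le\varepsilon^{-1/3}$, and $\sum_j|\lambda_j|^2\le CN$ for the rest. Thus $\|A'-A\|_F\le C\varepsilon^{1/3}\delta\sqrt N$. The gradient bound following (14) gives $N|U(A')-U(A)|\le C\varepsilon^{1/3}N^2\delta$.

Changing variables and using (11), we obtain

$$
\mathbb P(E)\le2^N\exp\big[(C\varepsilon^{1/3}-b)N^{3/2}\big]\le e^{-bN^{3/2}/2}
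$$

for small fixed $\varepsilon$.

Outside $E$ and the event in (14), some square contains eigenvalues of at least $\varepsilon\sqrt N/2$ blocks. Apply Lemma 5 with $J=1$ and $\ell=2\delta$, so that $k$ is bounded. Except with probability $e^{-c\sqrt N}$, it gives $\|R(z)\|_F^2\ge e^{c\sqrt N}$ at some point with $\mathrm{Re}\,z=2\delta$. Equation (15) then gives $\Phi>e^{c\sqrt N}$, after decreasing $c$. ∎
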